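# Limits of Optimal Partitioning of Linear and Semidefinite Relaxations for Neural Network Robustness Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning the input set tightens the linear programming (LP) and semidefinite programming (SDP) relaxations used to certify ReLU networks. Anderson, Ma, Li, and Sojoudi proved that selecting the best neurons to split is NP-hard for three-layer networks with loose preactivation bounds, and left optimal general-form partitions open. We show that, with one hidden layer and tight bounds, both problems are harder than certification itself under standard assumptions. Selecting the neurons is $\Sigma_2^p$-complete. Moreover, for networks with $n$ neurons it is $\Sigma_2^p$-hard to tell whether splitting $n^\epsilon$ neurons removes all of the LP error, or no branching tree with $2^{n^{1-\epsilon}}$ leaves removes any of it. The same gap holds for coordinate-wise SDP branching, with $n$ the input dimension. For general-form partitions, approximating the least number of convex parts that makes either relaxation exact is NEXP-hard within every constant factor. That problem therefore has no polynomial-time algorithm, unconditionally.

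## 1 Introduction

Certifying a neural network means bounding its output over a set of inputs. Exact certification of ReLU networks is coNP-complete (Katz et al., 2017), so verifiers solve an LP (Ehlers, 2017) or SDP (Raghunathan et al., 2018) relaxation on each part of a partition of that set.

Anderson et al. (2025) ask how the partition should be chosen. For one hidden layer, they show that splitting every neuron makes the LP exact, and they derive closed-form LP and SDP branching rules that minimize upper bounds on the error. They justify the use of upper bounds by proving that minimizing the actual LP error is NP-hard.

That proof (their Appendix C) uses three ReLU layers, nonnegative weights, and inflated preactivation bounds. With tight bounds, the LP is exact on those networks before any splitting. It thus leaves room for a near-optimal rule in the one-hidden-layer setting for which the rules were designed. Their Section 4.2 also poses the problem of finding an optimal *general-form* partition for the SDP. We prove lower bounds for both directions of improvement.

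### 1.1 Complexity of Branching

For binary programs, Gläser and Pfetsch (2024) show that the size of the smallest variable-branching tree is #P-hard to compute and NP-hard to approximate within $2^{(1/2-\epsilon)n}$. Resolution depth is PSPACE-hard to approximate within additive constants (Chan et al., 2015). These results concern adaptive trees. A set of neurons fixed in advance is closer to a backdoor set, for which parameterized hardness is known (Szeider, 2005). Cheng and Basu (2026) show that local branching scores can lead to exponentially suboptimal trees. For neural networks, Mao et al. (2026) compare the numbers of parts needed by single- and multi-neuron relaxations. We know of no earlier bound beyond NP-hardness for the problems considered here.

Our first reduction combines two known ideas. One is the use of dispersers to create gaps at the second level of the polynomial hierarchy (Umans, 1999; Ta-Shma et al., 2007). The other is the pointer encoding of Atserias and Müller (2020). We also use online matching in expanders, in the spirit of Feldman et al. (1988), and parity substitution (see Urquhart, 2011). Our second reduction starts from the graph of Feige et al. (1996), and its midpoint argument is related to the hiding sets used by Gläser and Pfetsch.

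### 1.2 Contributions

All of our networks have one hidden layer and polynomially bounded integer weights, and the input set is an $\ell_\infty$ ball.

1. The optimal partitioning problem of Anderson et al. is $\Sigma_2^p$-complete, with a gap of $n^\epsilon$ versus $n^{1-\epsilon}$ split neurons (Theorem 4). The exponent is best possible, since splitting all $n$ neurons is exact. Even an exact verifier, used as an oracle, does not close this gap unless the polynomial hierarchy collapses (Corollary 6).
2. The same gap holds for coordinate-wise branching of the SDP, even against adaptive trees with arbitrary split points (Theorem 5).
3. The size of the smallest exact general-form partition is NEXP-hard to approximate within any constant, for both relaxations (Theorem 9).

### 1.3 Outline

Section 2 states the problems and introduces networks on which both relaxations can be bounded explicitly. Section 3 treats row-based and coordinate-wise partitions, Section 4 treats general-form partitions, and Section 5 concludes. The appendices contain the two combinatorial constructions.

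### 1.4 Notations

For $y\in[0,1]$, we write $y^{(1)}=y$, $y^{(0)}=1-y$, and $\tau(y)=\min\{y,1-y\}$. The element-wise product is $\odot$. The *orthants* of a unit cube are the parts obtained by cutting every coordinate at $1/2$. Hardness is under deterministic polynomial-time many-one reductions.

## 2 Problem Statement

### 2.1 Description of the Network and Uncertainty

We consider
$$f(x)=c^\top\operatorname{ReLU}(Wx+b)+d,\qquad x\in\mathcal X=[0,1]^{n_x},$$
with $n_z$ neurons, and we let $\phi^*=\max_{\mathcal X}f$.

### 2.2 LP and SDP Relaxations

Let $\mathcal C\subseteq\mathcal X$ be convex. The value $\hat\phi_{\rm LP}(\mathcal C)$ is the supremum of $c^\top z+d$ over $x\in\mathcal C$, where each pair $((Wx+b)_i,z_i)$ lies in the convex hull of the ReLU graph between the preactivation bounds of neuron $i$. Unless stated otherwise, the bounds are tight on $\mathcal C$. With *inherited* bounds, as in Anderson et al. (2025, Section 3.3.3), split neurons are exact and all others keep their tight bounds on $\mathcal X$.

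Let $[l,u]$ be the bounding box of $\mathcal C$. The value $\hat\phi_{\rm SDP}(\mathcal C)$ is the supremum of $c^\top P_z+d$ over matrices $P\succeq0$ indexed by $(1,x,z)$ such that
$$P_1=1,\quad P_x\in\mathcal C,\quad P_z\ge0,\quad P_z\ge WP_x+b,$$
$$\operatorname{diag}P_{zz}=\operatorname{diag}(WP_{xz})+b\odot P_z,\qquad \operatorname{diag}P_{xx}\le(l+u)\odot P_x-l\odot u.$$

Statements about $\hat\phi$ apply to both relaxations. The *error* of a partition or cover $\{\mathcal C_j\}$ of $\mathcal X$ is $\max_j\hat\phi(\mathcal C_j)-\phi^*$. We call it *exact* if the error is zero.

### 2.3 The Optimal Partitioning Problems

A *neuron split* cuts along $(Wx+b)_i=0$. A *coordinate split* cuts along $x_i=\theta$ for some $\theta\in(0,1)$. The cutting hyperplane may be assigned to either side. A *tree* applies splits recursively, and its leaves form a partition. The *row-based partition* along a set $\mathcal J$ of neurons applies all of their splits at once.

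- The *optimal partitioning problem* asks whether some row-based partition with $|\mathcal J|=n_p$ has LP value at most a given threshold on every part.
- The *general-form problem* asks for the least number of parts in an exact partition into arbitrary convex sets.

### 2.4 Tent Networks

Let $F=A-\sum_j\operatorname{ReLU}(g_j)$, with $A$ and all $g_j$ affine. Given a set $\mathcal I$ of coordinates and weights $\gamma_i>0$, the associated *tent network* is
$$f(x)=F(x)-\sum_{i\in\mathcal I}\gamma_i\tau(x_i).$$
Since $-\tau(s)=\operatorname{ReLU}(2s-1)-s$, we realize it with the following neurons:

- a *tent neuron* with preactivation $2x_i-1$ and output weight $\gamma_i$, for each $i\in\mathcal I$;
- a *penalty neuron* with preactivation $g_j$ and output weight $-1$, for each $j$;
- one neuron with preactivation $d-A(x)+\sum_i\gamma_ix_i$ and output weight $-1$, where $d$ is large enough that this is positive on $\mathcal X$.

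A coordinate $i\in\mathcal I$ is *resolved* on $\mathcal C$ if $x_i\le1/2$ throughout $\mathcal C$ or $x_i\ge1/2$ throughout $\mathcal C$. It is *full* if it takes both values $0$ and $1$ on $\mathcal C$.

**Lemma 1 (Relaxation bounds for tent networks).** *Let $\mathcal C\subseteq\mathcal X$ be convex.*

*(a) It holds that $\hat\phi(\mathcal C)\le\sup_{x\in\mathcal C}\big(F(x)-\frac12\sum_{i\ \mathrm{resolved}}\gamma_i\tau(x_i)\big)$.*

*(b) If $x\in\mathcal C$ and every $i\in\mathcal I$ is full or has $x_i\in\{0,1\}$, then $\hat\phi(\mathcal C)\ge F(x)$.*

*Both claims hold with inherited bounds if "resolved" is read as "the tent neuron is split."*

**Proof.** (a) Take a feasible $(x,z)$, meaning $(P_x,P_z)$ for the SDP. Every activation is at least the ReLU of its preactivation. Hence the objective is at most $F(x)+\sum_{i\in\mathcal I}\gamma_i(z_i-x_i)$, where $z_i$ belongs to tent neuron $i$. In the LP, $z_i\le x_i$ always holds, and $z_i-x_i=-\tau(x_i)$ if $i$ is resolved.

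For the SDP, view $P$ as the second-moment matrix of a random vector $(1,\xi,\zeta)$ with mean $(1,x,z)$. Put $s=2\xi_i-1$. The equality constraint says $\mathbb E\,\zeta_i(\zeta_i-s)=0$, so $\mathbb E(2\zeta_i-s)^2=\mathbb Es^2$. Therefore
$$2(z_i-x_i)+1=\mathbb E(2\zeta_i-s)\le\sqrt{\mathbb Es^2}.$$
The constraint $\mathbb E(\xi_i-l_i)(u_i-\xi_i)\ge0$ remains true for every interval $[l',u']\supseteq[l_i,u_i]$, because the expectation increases by $(l_i-l')(u'-x_i)+(u'-u_i)(x_i-l_i)\ge0$. The interval $[0,1]$ gives $\mathbb Es^2\le1$, and so $z_i\le x_i$. If $i$ is resolved, the appropriate half-interval gives $\mathbb Es^2\le|\mathbb Es|=1-2\tau(x_i)$, and so $z_i-x_i\le-\tau(x_i)/2$.

(b) Let $\xi_i$ be Bernoulli with mean $x_i$ for $i\in\mathcal I$, and let $\xi_i=x_i$ otherwise. Then $\xi$ lies in the bounding box of $\mathcal C$. For tent neurons, set $\zeta_i=\xi_i=\operatorname{ReLU}(2\xi_i-1)$. For any other neuron, with preactivation $g$, set $\zeta=g(\xi)$ if $g(x)\ge0$ and $\zeta=0$ otherwise. The second-moment matrix of $(1,\xi,\zeta)$ is feasible for the SDP and has value $F(x)$.

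The mean $(x,\mathbb E\zeta)$ is feasible for the LP. Indeed, each full tent neuron lies on the upper edge of its triangle, and every other neuron takes its true value. ∎

## 3 Row-Based and Coordinate-Wise Partitions

### 3.1 Motivating Constraint System

We reduce from deciding a sentence
$$\Psi:\quad\exists a\in\{0,1\}^m\ \forall a'\in\{0,1\}^m\quad\psi(a,a')=1,$$
which is $\Sigma_2^p$-complete (Stockmeyer, 1976). By adding unused variables, we may assume that $m$ is large and that the circuit $\psi$ has at most $m$ gates.

A *constraint* is a decision tree over Boolean variables, with accepting and rejecting leaves. We identify a leaf with the set of pairs (variable, value) on its path. For a system of constraints, we use three notions:

- A set $\mathcal J$ of variables is *refuting* if every assignment to $\mathcal J$ leads some constraint to a rejecting leaf, along a path that reads only $\mathcal J$.
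- A partial assignment is *consistent* if each constraint, taken separately, accepts some total extension of it.
- A consistent partial assignment is *robust* if it stays consistent when any one further variable is given either value.

**Proposition 2 (Gap system).** *For every $\alpha\in(0,1]$ there is a constant $c_0$ with the following property. Given $\Psi$ with $m$ large and an integer $1\le L\le2^{\sqrt m}$, one can construct in time $\operatorname{poly}(m,L)$ a system with $N$ variables and at most $N$ constraints, where $N\ge L$ and $4N+1\le L^{1+\alpha}m^{c_0}$, such that:*

1. *The system is unsatisfiable, and the empty assignment is robust.*
2. *If $\Psi$ is true, some refuting set has at most $m^{c_0}$ variables.*
3. *If $\Psi$ is false, there are families $\mathcal H_0=\{\emptyset\},\mathcal H_1,\dots,\mathcal H_L$ of robust partial assignments with the following extension property. For $k<L$, $\rho\in\mathcal H_k$, a variable $i$ unassigned by $\rho$, and $\nu\in\{0,1\}$, some member of $\mathcal H_{k+1}$ extends $\rho$ and gives $i$ the value $\nu$.*

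**Proof.** See Appendix A. ∎

### 3.2 Two Network Encodings

We encode the system by two tent networks. Both have inputs $t\in[0,1]$ and $y\in[0,1]^N$, and $\mathcal I$ consists of the coordinates of $y$.

The *few-input network* has $n_x=N+1$, weights $\gamma_i=8$, and
$$F=t-\sum_{e\text{ rejecting}}\operatorname{ReLU}\Big(t-4\sum_{(i,\nu)\in e}y_i^{(1-\nu)}\Big).$$

The *few-neuron network* has an additional input $\lambda_e\in[0,1]$ for each accepting leaf $e$ of each constraint $G$. We write $e\in G$ for these leaves. With $\Lambda=2N(N+2)$ and $\gamma_i=2\Lambda$, let
$$F=t-\sum_G\operatorname{ReLU}\Big((N+1)t-(N+2)\sum_{e\in G}\lambda_e\Big)-\sum_{i,\nu}\operatorname{ReLU}\Big((N+2)\sum_{e\ni(i,\nu)}\lambda_e-\Lambda y_i^{(\nu)}-t\Big).$$
This network has $N\le n_z\le4N+1$.

A *witness point* of a consistent partial assignment $\rho$ has $t=1$, has $y_i=\rho(i)$ on assigned variables, and has $y_i=1/2$ elsewhere. In the few-neuron network, $\lambda$ is the indicator of one accepting leaf per constraint, chosen among those not contradicted by $\rho$. Let $\mathcal W(\rho)$ be the set of witness points of all consistent extensions of $\rho$, including $\rho$ itself.

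**Lemma 3 (Properties of the encodings).** *For both networks:*

*(a) If all coordinates in a refuting set $\mathcal J$ are resolved on $\mathcal C$, then $\hat\phi(\mathcal C)\le0$.*

*(b) It holds that $\phi^*=0$, and $\hat\phi(\mathcal C)\le1$ for all $\mathcal C$.*

*(c) Every penalty neuron has preactivation at most $-1$ at every witness point.*

*(d) If $\rho$ is robust and $\mathcal C\supseteq\mathcal W(\rho)$, then $\hat\phi(\mathcal C)=1$.*

**Proof.** (a) Let $\bar y\in\{0,1\}^{\mathcal J}$ record the side of $1/2$ on which each coordinate lies, so that $y_i^{(1-\bar y_i)}=\tau(y_i)$ on $\mathcal C$. This assignment leads some constraint $G$ to a rejecting leaf.

In the few-input network, keep only the penalty of that leaf. Using $\operatorname{ReLU}(s)\ge s$ gives $F\le4\sum_{i\in\mathcal J}\tau(y_i)$.

In the few-neuron network, every accepting leaf of $G$ contains a pair $(i,1-\bar y_i)$ with $i\in\mathcal J$. Keep the penalties of $G$ and of these $|\mathcal J|$ pairs, and again use $\operatorname{ReLU}(s)\ge s$. Every $\lambda_e$ then has a nonpositive coefficient, so
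$$F\le t-(N+1)t+|\mathcal J|\,t+\Lambda\sum_{i\in\mathcal J}\tau(y_i)\le\Lambda\sum_{i\in\mathcal J}\tau(y_i).$$
In both cases, Lemma 1(a) gives the claim.

(b) The set of all variables is refuting, so applying (a) to the orthants of $y$ gives $\phi^*\le0$. Equality holds at $t=0$, $\lambda=0$, and Boolean $y$. The second claim follows from $F\le1$.

(c) In the few-input network, consistency makes each inner sum at least $1/2$. In the few-neuron network, the neuron of each $G$ has preactivation $-1$. If $y_i^{(\nu)}=0$, no chosen leaf contains $(i,\nu)$, so that pair's neuron also has preactivation $-1$. Otherwise, its preactivation is at most $(N+2)N-\Lambda/2-1=-1$.

(d) By robustness, every unassigned coordinate is full on $\mathcal C$. By (c), $F=1$ at a witness point of $\rho$. Apply Lemma 1(b). ∎

### 3.3 Optimal Partitioning is $\Sigma_2^p$-Complete

Fix $\epsilon\in(0,1/2)$. In the next two theorems, the networks are promised to have $\phi^*=0$ and unpartitioned error $1$.

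**Theorem 4 (Hardness of row-based LP partitioning).** *With either tight or inherited bounds, it is $\Sigma_2^p$-hard to distinguish between the following cases:*

*(Y) Some row-based partition along at most $n_z^\epsilon$ neurons is exact for the LP.*

*(N) Every tree of neuron splits with at most $2^{n_z^{1-\epsilon}}$ leaves has LP error $1$.*

*In particular, the optimal partitioning problem for one hidden layer is $\Sigma_2^p$-complete.*

**Theorem 5 (Hardness of coordinate-wise SDP partitioning).** *It is $\Sigma_2^p$-hard to distinguish between the following cases:*

*(Y) Bisecting some set of at most $n_x^\epsilon$ coordinates is exact for both the SDP and the LP.*

*(N) Every tree of coordinate and neuron splits with at most $2^{n_x^{1-\epsilon}}$ leaves has error $1$ for both relaxations.*

**Proof of Theorems 4 and 5.** Apply Proposition 2 with $\alpha=\epsilon/2$ and $L=m^{\lceil2c_0/\epsilon\rceil}$. For Theorem 4, use the few-neuron network and put $n=n_z$. For Theorem 5, use the few-input network and put $n=n_x$. Then $L\le n\le L^{1+\epsilon}$, so
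$$m^{c_0}\le n^\epsilon,\qquad n^{1-\epsilon}<L.$$
The promise follows from Lemma 3(b) and (d). If $\Psi$ is true, split along the small refuting set. Lemma 3(a) then gives (Y).

Suppose that $\Psi$ is false, and consider a tree with error below $1$. We show by induction from the leaves that a node whose region contains $\mathcal W(\rho)$, for some $\rho\in\mathcal H_k$, has at least $2^{L-k}$ leaves below it. This is trivial for $k=L$, so let $k<L$. By Lemma 3(d), the node is not a leaf.

If the node splits the coordinate or the tent neuron of a variable $i$ unassigned by $\rho$, choose extensions $\rho_0,\rho_1\in\mathcal H_{k+1}$ giving $i$ the values $0$ and $1$. The two children contain $\mathcal W(\rho_0)$ and $\mathcal W(\rho_1)$, respectively, so each has at least $2^{L-k-1}$ leaves.

Every other permitted split concerns an assigned variable, the coordinate $t$, a penalty neuron, or the always-active neuron. In each case $\mathcal W(\rho)$ lies strictly on one side, using Lemma 3(c) for the penalty neurons. We apply the induction hypothesis to that child.

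The root therefore has at least $2^L$ leaves, which proves (N).

A row-based partition along $n_p$ neurons is a tree with at most $2^{n_p}$ leaves, and supersets of a refuting set are refuting. Taking $n_p=\lfloor n_z^\epsilon\rfloor$ and threshold $0$ thus proves hardness of the optimal partitioning problem. For membership in $\Sigma_2^p$, guess $\mathcal J$ and quantify universally over its sign patterns. Emptiness of a part, its tight bounds, and its LP value are all computable in polynomial time by linear programming. ∎

**Corollary 6 (An exact verifier does not help).** *Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle finds, for every network in case (Y) of Theorem 4, a set of at most $n_z^{1-\epsilon}$ neurons whose row-based partition lowers the LP error at all.*

**Proof.** Run the algorithm within its time bound, and reject unless it returns a set of permitted size. One more NP query decides whether some part still has value $1$. This distinguishes (Y) from (N). ∎

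One can also take $L=\lfloor2^{\sqrt m}\rfloor$ in the proof. Case (Y) then uses only $(\log n)^{O(1)}$ splits, and a polynomial-time distinguisher would decide satisfiability of $m$-gate circuits in time $2^{O(\sqrt m)}$. The exponential time hypothesis rules this out.

## 4 General-Form Partitions

### 4.1 Motivating Piercing Problem

A *pattern* is a string in $\{0,1,*\}^q$. Two patterns *conflict* if, in some position, one has $0$ and the other has $1$. Patterns without pairwise conflicts have a common extension in $\{0,1\}^q$.

For a family $\Pi$ of patterns, let $h(\Pi)$ be the least size of a subset of $\{0,1\}^q$ that contains an extension of every member. A circuit *lists* a family if the family is the set of its outputs.

**Proposition 7 (Hardness of piercing).** *For every constant $\kappa\ge1$, given a circuit listing $\Pi$ and an integer $\chi$ in binary, it is NEXP-hard to distinguish $h(\Pi)\le\chi$ from $h(\Pi)>\kappa\chi$.*

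**Proof.** See Appendix B. ∎

### 4.2 Number of Parts in an Exact Partition

We build a network whose maximizers represent the patterns, so that conflicting patterns cannot share a part. A partition must also fill the space between the maximizers, which may take many additional parts. We make that cost harmless by adding coordinates that must be split only near the maximizers.

Write the listing circuit as a CNF formula with one variable for each input and gate. Let there be $n$ variables $y$, including distinct output variables $y_{j,0},y_{j,1}$, where $y_{j,\beta}=1$ means that position $j$ of the pattern equals $\beta$. Each satisfying assignment carries a pattern of $\Pi$, and every pattern occurs. Let $V\subseteq\{0,1\}^n$ be the set of satisfying assignments. For a clause $K$, let $K(y)$ be the sum of the values of its literals.

On inputs $(y,\eta)\in[0,1]^n\times[0,1]^n$, define
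$$F_0(y)=\sum_{j=1}^q\min\{y_{j,0},y_{j,1}\}-2(q+1)\sum_K\operatorname{ReLU}(1-K(y)),$$
$$F(y,\eta)=nF_0(y)+\sum_{k=1}^n\min\{\eta_k,2-2\eta_k\}.$$
Put $\gamma=4n(q+1)$ on the coordinates of $y$ and $\gamma=4$ on those of $\eta$. Since $\min\{s,s'\}=s-\operatorname{ReLU}(s-s')$, this defines a tent network.

**Lemma 8 (Partition size and piercing number).** *This network has $\phi^*=0$, and for both relaxations:*

*(a) There is an exact partition into at most $2^{n+1}h(\Pi)$ convex polyhedral parts.*

*(b) Every cover by convex sets with error below $1/2$ has at least $2^nh(\Pi)$ members.*

**Proof.** (a) Let $S$ be an optimal piercing set. For $s\in S$, put $d_s(y)=\sum_jy_{j,1-s_j}$. Assign each $y$ to the first $s\in S$ that minimizes $d_s(y)$. The resulting cells are defined by strict and weak linear inequalities, so they are convex. Divide the cell of $s$ into a *near* piece, where $d_s\le1/2$, and a *far* piece, where $d_s>1/2$.

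Split each near piece along the $2^n$ orthants of $\eta$. On the resulting parts, every $\eta_k$ and every $y_{j,1-s_j}$ is resolved, and $\tau(y_{j,1-s_j})=y_{j,1-s_j}$. Since $F_0\le d_s$, the expression in Lemma 1(a) is at most
$$n\big(d_s(y)-2(q+1)d_s(y)\big)+\sum_k\big(\min\{\eta_k,2-2\eta_k\}-2\tau(\eta_k)\big)\le0.$$

Split each far piece along the $2^n$ orthants of $y$. Consider a point in the orthant of the vertex $\bar y$, and put $\delta=\sum_i\tau(y_i)=\|y-\bar y\|_1$. We claim that
$$F_0(y)-2(q+1)\delta\le-1.$$
If $\delta\ge1/2$, this follows from $F_0\le q$. Suppose that $\delta<1/2$. If $\bar y$ were in $V$, some $s'\in S$ would have $d_{s'}(\bar y)=0$. That would give $d_s(y)\le d_{s'}(y)\le\delta$, which is impossible on a far piece. Hence $\bar y$ falsifies a clause $K$. Then $K(y)\le\delta<1/2$, so $F_0(y)\le-1$, proving the claim. Lemma 1(a) now bounds the value of the part by $-n+2n/3<0$.

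We have used at most $2^{n+1}|S|$ parts, all with nonpositive value. Since $f=0$ on $V\times\{0,1\}^n$, it follows that $\phi^*=0$ and the partition is exact.

(b) Suppose that a convex set $\mathcal C$ contains two points of $V\times\{0,1\}^n$. Their midpoint satisfies the hypothesis of Lemma 1(b), and no clause is penalized there. If the two points have different $\eta$, or carry conflicting patterns, then $F\ge1/2$ at the midpoint.

Consequently, in a set of value below $1/2$, all such points share one $\eta$, and their patterns have a common extension. Each of the $2^n$ values of $\eta$ therefore needs at least $h(\Pi)$ sets of its own. ∎

### 4.3 Optimal General-Form Partitioning is NEXP-Hard

**Theorem 9 (Hardness of general-form partitioning).** *Fix $\kappa\ge1$. Given a one-hidden-layer network with $\phi^*=0$ and an integer $p$ in binary, it is NEXP-hard to distinguish between the following cases:*

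*(Y) Some partition into at most $p$ convex polyhedral parts is exact for both the LP and the SDP.*

*(N) Every cover by at most $\kappa p$ convex sets has error at least $1/2$ for both relaxations.*

**Proof.** Apply Proposition 7 with $2\kappa$ in place of $\kappa$, set $p=2^{n+1}\chi$, and use Lemma 8. ∎

The time hierarchy theorem gives $\mathrm P\ne\mathrm{NEXP}$. Hence no polynomial-time algorithm approximates the optimal number of parts within a constant factor, even though this number has only polynomially many digits on our instances. Unless $\mathrm{EXP}=\mathrm{NEXP}$, no exponential-time algorithm does so either. Exponential time is enough to enumerate every activation region and to write down $p$ parts.

**Remark 10 (Matching upper bound).** Suppose that each part must be given by at most $p$ inequalities with $p$-bit coefficients. The LP problem is then in NEXP: guess the parts, check on every face of their hyperplane arrangement that they partition $\mathcal X$, and solve the LPs. The partition in Lemma 8 has this form, so this version is NEXP-complete.

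## 5 Conclusions

In this paper, we bounded how far optimal branching can be pursued for networks with one hidden layer. Unless the polynomial hierarchy collapses, no efficient rule for selecting a batch of neurons can improve on the trivial approximation ratio by a polynomial factor. The corresponding gap problem for SDP coordinates is $\Sigma_2^p$-hard, and optimal general-form partitioning is unconditionally intractable. These results support the use of error bounds as surrogates by Anderson et al. (2025).

Our bounds are worst-case and use high-dimensional inputs. We claim no complexity upper bound for the SDP problems, and we leave open whether Theorem 9 extends to polynomial or exponential factors.

## Appendix A. Proof of Proposition 2

The system asserts that a small memory stores the complete binary tree of choices for $a$, with a counterexample $a'$ at every leaf. An expander restricts where each tree node may be stored. A valid $a$ then identifies a few registers that cannot be filled correctly. If there is no valid $a$, any $L$ registers can be filled on demand.

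**Step 1: The expander.** We use the following theorem of Guruswami et al. (2009). For fixed $\alpha>0$ and $2\le K\le R$, there is a bipartite graph with $R$ left vertices, left degree $D=O((\log R\log K)^{1+1/\alpha})$, and $M\le D^2K^{1+\alpha}$ right vertices, such that
$$|\Gamma(S)|\ge\tfrac34D|S|\qquad\text{whenever }|S|\le K.\tag{1}$$
Here $\Gamma(S)$ is the neighborhood of the left set $S$. Neighbors are computable in time $\operatorname{poly}(\log R)$.

Let the left vertices, called *keys*, be the nonempty binary strings of length at most $m$, and take $K=12L+1$. By taking eight copies of the right side, we may assume that $D\ge8$. Then $D=m^{O(1)}$ and $L\le M\le L^{1+\alpha}m^{O(1)}$. For large $m$, we also have $M+1<2^m$.

**Step 2: Registers and constraints.** There is one *register* for each right vertex, and an additional root register. Each holds a record of $m^{O(1)}$ bits, consisting of a label, a flag, two pointers, two child labels, a string $a'$, and auxiliary bits. A record is *valid* in each of the following cases:

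- The label is blank and the flag is $0$.
- The label is a string $\sigma$ with $|\sigma|<m$, and the flag is $1$. For each $\beta\in\{0,1\}$, child label $\beta$ equals $\sigma\beta$ and pointer $\beta$ lies in $\Gamma(\sigma\beta)$.
- The label is a string $\sigma$ with $|\sigma|=m$, the flag is $0$, and $\psi(\sigma,a')=0$.

The root must moreover be labeled by the empty string, which is different from blank.

Validity is decided by a circuit of size $m^{O(1)}$, whose gate values are stored in the auxiliary bits. The *local constraints* check each gate and the output. Each reads at most three bits.

There is also a *link constraint* for each register $r$, each $\beta$, and each label position $j$. It accepts if the flag of $r$ is $0$. Otherwise it reads pointer $\beta$, accepting if the pointer names no register. If the pointer names $r'$, it checks that bit $j$ of child label $\beta$ in $r$ equals bit $j$ of the label of $r'$.

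Finally, represent every record bit as the parity of two variables of its own. Each constraint becomes a decision tree of depth at most $2\log_2M+O(1)$, and so has polynomial size. After padding the records, the counts in the proposition hold.

**Step 3: Claims 1 and 2.** In a satisfying assignment, following the pointers from the root would reach $2^m$ distinct labels. There are too few registers for this, so the system is unsatisfiable. Each constraint is satisfiable on its own, and fixing one variable fixes no record bit. Hence the empty assignment is robust.

Suppose that $a$ witnesses $\Psi$. Let $\mathcal J$ contain all variables of the root and of the registers in $\Gamma(\sigma)$, for all nonempty prefixes $\sigma$ of $a$. There are at most $1+mD$ such registers.

Consider an assignment to $\mathcal J$ that leads no constraint to a rejecting leaf. All of these registers hold valid records. Following pointers $a_1,a_2,\dots,a_m$ from the root stays among them, and the link constraints force the successive labels to be the prefixes of $a$. The last record contains an $a'$ with $\psi(a,a')=0$, a contradiction. Thus $\mathcal J$ is refuting.

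**Step 4: Placing keys on demand.** Suppose that up to $L$ distinct registers are *opened* one at a time, in any order. We maintain a set $S$ of keys and an injective placement of each $\sigma\in S$ at a register in $\Gamma(\sigma)$. The empty string is placed at the root. Let $T$ be the union of $\Gamma(S)$ and the opened registers. Initially, $S$ and $T$ are empty.

When a register $r$ is opened, proceed as follows:

1. If a string $\sigma$ with $|\sigma|<m$ is placed at $r$, add $\sigma0$ and $\sigma1$ to $S$ unless they are already present.
2. While some key $\sigma\notin S$ has $|\Gamma(\sigma)\cap T|>D/2$, add it to $S$.

Keys are added one at a time, and $T$ is updated after each addition. A key added by the second rule enlarges $T$ by less than $D/2$. Hence, at all times,
$$|\Gamma(S)|\le|T|\le L(1+2D)+\tfrac12D|S|\le3LD+\tfrac12D|S|.$$
By (1), $|S|$ can never reach $12L+1$.

It remains to place the new keys. Let $T'$ consist of $r$ and the set $T$ as it was before this opening. Each new key has at most $D/2+1$ neighbors in $T'$, since it had not been added earlier. Every set $S'$ of new keys therefore satisfies
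$$|\Gamma(S')\setminus T'|\ge\big(\tfrac34D-\tfrac12D-1\big)|S'|\ge|S'|.$$
By Hall's theorem, the new keys can be placed at distinct registers outside $T'$. In particular, no new key is placed at an opened or occupied register.

**Step 5: Claim 3.** Suppose that $\Psi$ is false. After each opening and the placements of Step 4, give the opened register a valid record:

- If nothing is placed there, use a blank record.
- If $\sigma$ is placed there and $|\sigma|<m$, use label $\sigma$ and point to the places of $\sigma0$ and $\sigma1$.
- If $\sigma$ is placed there and $|\sigma|=m$, use label $\sigma$ and an $a'$ with $\psi(\sigma,a')=0$. One exists because $\Psi$ is false.

Assign the register's variables in any way that has the required parities. Let $\mathcal H_k$ consist of all partial assignments obtainable after $k$ openings.

These assignments are consistent. The local constraints of opened registers hold. A link from an opened register leads either to an opened register with the correct label or to an unopened register, whose label is still free. Each constraint of an unopened register can be satisfied separately using that register's own bits.

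Fixing one more variable fixes no further record bit, so the assignments are robust. Finally, to give an unassigned variable the value $\nu$, open its register and choose its partner variable to produce the required parity. ∎

## Appendix B. Proof of Proposition 7

For a hypergraph $H$, let $\operatorname{hit}(H)$ be the least number of vertices meeting every edge. The edges of each hypergraph below are listed by a circuit constructible in polynomial time.

**Step 1: An initial gap.** We use the scaled-up PCP theorem (Babai et al., 1991; Arora et al., 1998). Every NEXP language has a polynomial-time verifier that uses $\ell=\operatorname{poly}$ random bits and nonadaptively reads $Q=O(1)$ distinct proof bits, with completeness $1$ and soundness $1/2$.

Following Feige et al. (1996), take as vertices all $2^{\ell+Q}$ pairs consisting of a random string and $Q$ answers. Each rejecting vertex forms a singleton edge. Two vertices form an edge if they give different answers at some proof position. A circuit lists these edges by testing a candidate, and outputting a fixed edge if the test fails.

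A set containing no edge consists of accepting vertices that agree with a single proof, at most one for each random string. The hitting number is therefore $\theta=2^\ell(2^Q-1)$ on yes-instances, and at least $2^\ell(2^Q-\frac12)$ on no-instances.

**Step 2: Amplification.** The standard composition of $H_1$ and $H_2$ has edges $\bigcup_{v\in e}\{v\}\times e_v$, where $e\in H_1$ and each $e_v\in H_2$. A set hits all of these edges exactly when the vertices $v$ whose fibers hit $H_2$ form a hitting set of $H_1$. Hence hitting numbers multiply.

Composing a constant number $r$ of copies yields a hypergraph $H$ whose edges have size at most $k=2^r$. Its hitting number is $\theta^r$ on yes-instances and, for $r$ large enough, more than $2\kappa\theta^r$ on no-instances.

**Step 3: From hitting sets to intersecting families.** Let $H$ have $U$ vertices, and put $B=8k^2U$. Replace each vertex by $B$ copies. Replace each edge by all sets obtained by choosing one copy of each of its vertices. Let $h$ be the least number of pairwise intersecting families that cover the new edges. We claim that
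$$\tfrac12B\operatorname{hit}(H)\le h\le B\operatorname{hit}(H).\tag{2}$$
For the upper bound, take one family for each copy of each vertex in a minimum hitting set, consisting of the edges through that copy. In particular, $h\le BU$.

For the lower bound, take an optimal cover. In each family that has a common vertex, mark one such vertex. Let $Z$ be the set of original vertices with at least $B/2$ marked copies, so that $|Z|\le2h/B$. It suffices to show that $Z$ hits $H$.

Suppose that an edge of $H$ avoids $Z$. Choose an unmarked copy of each of its vertices, uniformly and independently. The resulting random edge $E$ belongs to no family with a common vertex.

For any other family, we use the standard kernel argument for intersecting families. Fix a member $E_0$ and, for each $v\in E_0$, a member $E_v$ avoiding $v$. Every member contains some $v\in E_0$ and some $v'\in E_v$, and hence one of at most $k^2$ fixed pairs of distinct vertices. The edge $E$ contains a given pair with probability at most $4/B^2$. Thus $E$ is covered with probability at most $4k^2h/B^2\le1/2$. This contradiction proves (2).

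**Step 4: From edges to patterns.** Name the new vertices by binary strings of polynomial length. Use one pattern position for each Boolean function $g$ that depends on at most $k^2$ bits of a name. Since $k$ is constant, there are polynomially many positions. The pattern of an edge has entry $\beta$ at $g$ if $g$ is constantly $\beta$ on that edge, and has entry $*$ otherwise.

Patterns of intersecting edges do not conflict. For two disjoint edges, choose one distinguishing bit for each pair of vertices drawn one from each edge. Some function of these at most $k^2$ bits is $0$ on one edge and $1$ on the other, so the patterns conflict.

A family of edges is therefore pairwise intersecting exactly when its patterns have a common extension. Hence $h(\Pi)=h$. With $\chi=B\theta^r$, the proposition follows from (2). ∎

## References

B. G. Anderson, Z. Ma, J. Li, and S. Sojoudi. Towards optimal branching of linear and semidefinite relaxations for neural network robustness certification. *JMLR*, 26, 2025. arXiv:2101.09306.

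S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

A. Atserias and M. Müller. Automating resolution is NP-hard. *J. ACM*, 2020.

L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.

S. M. Chan, M. Lauria, J. Nordström, and M. Vinyals. Hardness of approximation in PSPACE and separation results for pebble games. *FOCS*, 2015.

H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.

R. Ehlers. Formal verification of piece-wise linear feed-forward neural networks. *ATVA*, 2017.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.

P. Feldman, J. Friedman, and N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.*, 1988.

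M. Gläser and M. E. Pfetsch. On computing small variable disjunction branch-and-bound trees. *Mathematical Programming*, 2024.

V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

Y. Mao, Y. Zhang, and M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. *ICLR*, 2026.

A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2018.

L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 1976.

S. Szeider. Backdoor sets for DLL subsolvers. *J. Automated Reasoning*, 2005.

A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 2007.

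C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

A. Urquhart. The depth of resolution proofs. *Studia Logica*, 2011.
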